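\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}

\title{Rates and bandwidth thresholds for minimum Hellinger distance estimates of a periodic long memory parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a fractionally differenced process whose memory parameter has period $p$, with standard Gaussian noise and zero initial values, observed over $N$ periods. The parameter is estimated by minimizing the Hellinger distance between the noise density and a Gaussian kernel estimate built from the residuals, with bandwidth $h=N^{-\alpha+o(1)}$, $0<\alpha<1/p$. For $p\ge2$ we prove that this estimate is root-$N$ consistent if and only if $Nh^{p+6}/(\log N)^{p/2}$ stays bounded away from zero, and that it is never efficient. As the bandwidth decreases, the estimate for the first season becomes asymptotically normal at a slower rate. For still smaller bandwidths it is pushed to a deterministic distance from the true value. The rates and constants are exact outside an explicit closed interval of exponents $\alpha$, which is a single point when $p\ge4$. On that interval we give upper and lower bounds.
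\end{abstract}
\noindent\textbf{MSC 2010:} 62M10, 62F12, 62G07.\\
\textbf{Keywords:} Periodic ARFIMA, Minimum Hellinger distance, Lower bound, Bandwidth, Second-order identification.

\section{Introduction}

Periodic time series models describe seasonal data by letting their coefficients depend on the season. Applied to the fractional noise of Hosking \cite{Ho}, this idea gives the equation
\begin{equation}\label{model0}
(1-B)^{d_t}X_t=\varepsilon_t,\qquad d_{t+p}=d_t,
\end{equation}
where $B$ is the backward shift and $p$ is the period. Franses and Ooms \cite{FO} used a season-dependent memory parameter for quarterly inflation. Amimour and Belaide \cite{AB} studied the local asymptotic normality of \eqref{model0}, which they call the PtvARFIMA model.

The minimum Hellinger distance estimate (MHDE) was introduced by Beran \cite{Be} for independent observations. Tamura and Boos \cite{TB} treated multivariate location and covariance, where kernel smoothing produces a bias, and Hili \cite{Hi} treated nonlinear time series. For ARFIMA processes, Kamagat\'e and Hili \cite{KH} proposed to match a kernel density estimate of the residuals to the density of the innovations. Mbeke and Hili \cite{MH} considered the multivariate case. Amimour, Belaide and Hili \cite{ABH} applied the method to \eqref{model0}, grouping the residuals in blocks of one period. Their Theorem 2 states asymptotic normality at the parametric rate for every bandwidth exponent in $(0,1)$.

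Assumption 6 of \cite{ABH} requires the innovation density to change with $d=(d_1,\dots,d_p)$. In the model \eqref{model0} with a given noise law, as in the simulations of \cite{ABH}, it does not. The criterion then depends on the parameter only through the residuals. We determine how well the estimate can perform in this situation. We take standard Gaussian noise and a Gaussian kernel, as in the first simulation design of \cite{ABH}, and we start the process from zero.

Suppose that $N$ periods are observed and that $h=N^{-\alpha+o(1)}$ with $0<\alpha<1/p$. Put
\begin{equation}\label{alphas}
\alpha_1=\min\Big(\frac2{p+8},\frac1{p+2}\Big),\qquad
\alpha_2=\max\Big(\frac2{3p},\frac1{p+2}\Big).
\end{equation}
Theorems \ref{T1} and \ref{T2} give the following behaviour of the error $\hat d_1-d_1$, together with the logarithmic factors and the constants.
\begin{center}
\begin{tabular}{|l|l|l|}\hline
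Bandwidth exponent & Size of the error & Limit after scaling\\\hline
$0<\alpha<1/(p+6)$ & $N^{-1/2}$ & normal\\\hline
$1/(p+6)\le\alpha<\alpha_1$ & $N^{-1+(p+6)\alpha/2+o(1)}$ & normal\\\hline
$\alpha_2<\alpha<1/p$ & $N^{-(1-p\alpha)/2+o(1)}$ & absolute value tends to $1$\\\hline
\end{tabular}
\end{center}
For $p\ge4$ we have $\alpha_1=\alpha_2$, so only one exponent is missing. On $[\alpha_1,\alpha_2]$, Theorem \ref{T3} gives upper and lower bounds, which do not match in general. They suffice to characterize root-$N$ consistency for every $p\ge2$ (Corollary \ref{C1}). The usual rule for Hellinger estimates is to undersmooth, so that the kernel bias is negligible. Here that rule destroys the parametric rate, and one has to oversmooth.

The reason is that a wrong value of $d_1$ adds to the first residual of each block a centred variable independent of the innovations of that block. The law of the block therefore changes only at second order. Such a failure of identification typically leads to the rate $N^{-1/4}$; see Sargan \cite{Sa} and Rotnitzky, Cox, Bottai and Robins \cite{RCBR}. Here the curvature of the criterion comes instead from two errors of the kernel estimate. Its bias contributes a positive curvature of order $h^2$. Its variance contributes a negative curvature of order $(\log N)^{1+p/2}/(Nh^p)$. The score has a linear part and a quadratic part, as in the small bandwidth asymptotics of Cattaneo, Crump and Jansson \cite{CCJ}. We know of no earlier result giving slower-than-parametric lower bounds, or a necessary bandwidth condition, for the residual-based estimates of \cite{KH,MH,ABH}.

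Section \ref{S2} gives the model, the assumptions and the preliminary propositions. Section \ref{S3} contains the main results. Section \ref{S4} evaluates them for some usual periods.

\section{Notation and basic assumptions}\label{S2}

\subsection{Definition and notation}

Fix $p\ge1$ and let $n=pN$. Vectors indexed by $1,\dots,p$ are extended periodically. Write $(1-z)^a=\sum_{j\ge0}\pi_j(a)z^j$. The observations and the residuals at a trial value $\theta$ are defined by
\begin{equation}\label{model}
\sum_{j=0}^{t-1}\pi_j(d_t)X_{t-j}=\varepsilon_t,\qquad
\hat\varepsilon_t(\theta)=\sum_{j=0}^{t-1}\pi_j(\theta_t)X_{t-j},\qquad 1\le t\le n.
\end{equation}
For $1\le m\le N$, let $\epsilon_m=(\varepsilon_{p(m-1)+i})_{1\le i\le p}$, and define $\hat\epsilon_m(\theta)$ in the same way. Thus $\hat\epsilon_m(d)=\epsilon_m$.

Let $\phi_s$ be the density of $\cN(0,sI)$ on $\mathbb R^p$, and let $\phi=\phi_1$. For a kernel $K$, a bandwidth $h$ and $y=(y_1,\dots,y_N)\in(\mathbb R^p)^N$, put
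\[
u_m=\frac{x-y_m}{h},\qquad k_m(x)=\frac{K(u_m)}{Nh^p},\qquad f=\sum_{m=1}^Nk_m,\qquad
H(y)=\int_{\mathbb R^p}(\sqrt f-\sqrt\phi)^2dx .
\]
The MHDE $\hat d$ is any measurable minimizer over $\Theta$ of
\[
\cH(\theta)=H\big(\hat\epsilon_1(\theta),\dots,\hat\epsilon_N(\theta)\big).
\]
In \cite{ABH} the kernel sum is divided by $n$ instead of $N$. This does not change the minimizer.

We write $\delta=\theta-d=(\delta_1,\delta')$ and $\hat\delta=\hat d-d$. When $p=1$, all terms containing $\delta'$ are absent. We also put
\begin{equation}\label{scales}
\nu=\frac1{Nh^p},\qquad L=\log\frac1\nu,\qquad
\Lambda=\frac{\nu\,(L/2)^{p/2}}{\Gamma(1+p/2)},\qquad
b=h^2+\sqrt\nu,\qquad \omega=\frac b{\sqrt N}.
\end{equation}
Matrices of size $p\times p$ carry the Frobenius norm, and those of size $n\times n$ the operator norm. The letters $c$ and $C$ denote positive constants that do not depend on $N$.

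For a deterministic $\zeta\ge0$, we write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if for all $a,A>0$ we have $P(|\xi|>N^a\zeta)\le N^{-A}$ for large $N$. For deterministic $\xi$ this means $|\xi|\le N^{o(1)}\zeta$.

\subsection{Main assumptions and propositions}

The following assumptions hold in the whole article.

\begin{assumption}\label{A1}
The $\varepsilon_t$ in \eqref{model} are independent standard normal variables. The set $\Theta\subset(0,\frac12)^p$ is compact, and $d$ is an interior point of it.
\end{assumption}
\begin{assumption}\label{A2}
The kernel is $K=\phi$.
\end{assumption}
\begin{assumption}\label{A3}
The bandwidth is deterministic, and $h=N^{-\alpha+o(1)}$ with $0<\alpha<1/p$.
\end{assumption}

For large $N$ we then have $h,\nu\le N^{-c}$, $k_m\le\nu$ and $1/N\le\omega\le b^2$. Besides the inequalities of Bernstein, Rosenthal and Efron--Stein and Gaussian concentration \cite{BLM}, we use three standard devices.

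\smallskip\noindent\textbf{(D1)} If $\|\xi\|_{L^q}\prec\zeta$ for every $q$, then $\xi\prec\zeta$. Polynomially many such bounds, if uniform, hold simultaneously. By a net argument, so do bounds indexed by a finite-dimensional set of polynomial diameter, provided that $\zeta\ge N^{-C}$ and both sides have Lipschitz constants $\prec N^C$. Our bounds in $\theta$ and $x$ are simultaneous in this sense.

\smallskip\noindent\textbf{(D2)} Suppose that the $k_m$ depend on a parameter and that their derivatives of order $j\le l$ are bounded by $CA^j(1+|u_m|)^{2j}k_m$. A derivative of order $l$ of $\sqrt f$ is a combination of terms $\sqrt f\prod_i(\partial^{j_i}f/f)$ with $\sum j_i=l$. H\"older's inequality for the weights $k_m/f$ bounds its square by $CA^{2l}\sum_m(1+|u_m|)^{4l}k_m$. Hence its $L^2(dx)$ norm is at most $CA^l$.

\smallskip\noindent\textbf{(D3)} Let $F$ be smooth on a box with half-sides $r=(r_i)$, and let $N^{-C}\le\zeta\le1$. Suppose that $\sup|F|\prec\zeta$ and that $r^l\sup|\partial^lF|\prec1$ for every multi-index $l$. Then $r^l\sup|\partial^lF|\prec\zeta$ for every $l$. To see this, rescale to a cube and use the interpolation inequality $\|F\|_{C^j}\le C\|F\|_{C^0}^{1-j/k}\|F\|_{C^k}^{j/k}$ with $k$ large.

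\smallskip
We first express the residuals in terms of the noise. The contour argument is that of singularity analysis \cite{FlO}.

\begin{proposition}\label{P1}
We have $\hat\varepsilon_t(\theta)=\varepsilon_t+\sum_{j=1}^{t-1}\tau_{t,j}(\theta_t)\varepsilon_{t-j}$. The $\tau_{t,j}$ are polynomials, periodic in $t$, with $\tau_{t,j}(d_t)=0$ and $\tau_{t,1}(a)=d_t-a$. For every $l\ge0$,
\begin{equation}\label{tau}
|\tau^{(l)}_{t,j}(a)|\le C_l(\log 2j)^l\,j^{|a-d_t|-1},\qquad |a-d_t|\le\tfrac12 .
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P1}]
On $p$-periodic sequences define $(P_\theta(z)x)_i=\sum_j\pi_j(\theta_i)z^jx_{i-j}$. Composition of periodic filters corresponds to multiplication of these matrices. Hence $\tau_{i,j}(\theta_i)$ is the coefficient of $z^j$ in $(P_\theta(z)P_d(z)^{-1}\mathbf 1)_i$. This gives all the assertions except \eqref{tau}.

Let $\beta$ be a primitive $p$th root of unity and $e_k=(\beta^{ki})_i$. Then
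\[
P_\theta(z)e_k=\big(\beta^{ki}(1-\beta^{-k}z)^{\theta_i}\big)_i ,
\]
so $P_\theta$ extends analytically to the plane slit along the rays $\beta^k[1,\infty)$.

The numbers $-\pi_j(d_i)$, $j\ge1$, are positive and have sum $1$. Suppose that $|z|\le1$ and $P_d(z)x=0$ with $x\ne0$, and choose $i$ with $|x_i|$ maximal. Then $x_i=z^jx_{i-j}$ for all $j\ge1$. So $P_d(z)$ is invertible on the closed unit disc unless $z^p=1$, and the kernel of $P_d(1)$ is spanned by $e_0$.

Let $d_*=\min_id_i$, and let $W_\theta(z)$ have columns
\[
(1-z)^{-d_*}P_\theta(z)e_0,\quad P_\theta(z)e_1,\ \dots,\ P_\theta(z)e_{p-1}.
\]
Then $P_\theta P_d^{-1}=W_\theta W_d^{-1}$. As $z\to1$, the first column of $W_d$ tends to the indicator of $\{i:d_i=d_*\}$, and the others tend to a basis of the range of $P_d(1)$. The matrix $I-P_d(1)$ is stochastic with positive entries. Its invariant probability vector is positive, so it annihilates that range but not the indicator. Thus $W_d^{-1}$ is bounded near $1$.

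For complex $\theta$ with $s=\max_i|\theta_i-d_i|\le\frac34$, we have $\|W_\theta(z)\|\le C|1-z|^{-s}$ near $1$. Conjugation by $\diag(e_k)$ turns $P_\theta(z)$ into $P_\theta(\beta^kz)$, which handles the other roots of unity. By compactness, $P_\theta P_d^{-1}$ is analytic on a slit disc of radius $1+c$, with norm at most $C|1-z^p|^{-s}$. Cauchy's formula along its boundary gives
\[
|\tau_{i,j}(\theta_i)|\le C\int_0^cx^{-s}(1+x)^{-j-1}dx+C(1+c)^{-j}\le Cj^{s-1}.
\]
Take $\theta_k=d_k$ for $k\neq i$, and apply Cauchy's estimates in $\theta_i$ on a circle of radius $1/(4+4\log j)$. This proves \eqref{tau}.
\end{proof}

Put $\dot\tau_{i,j}=\tau'_{i,j}(d_i)$. A direct computation gives $\dot\tau_{i,1}=-1$ and $\dot\tau_{i,2}=d_i-d_{i-1}-\frac12$. Define
\begin{equation}\label{info}
\cI_i=\sum_{j\ge1}\dot\tau_{i,j}^2\in(1,\infty),\qquad \cJ_i=\sum_{j=1}^{i-1}\dot\tau_{i,j}^2 .
\end{equation}
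The log-likelihood is $-\frac12\sum_t\hat\varepsilon_t(\theta)^2$ up to a constant, so the Fisher information is asymptotic to $N\diag(\cI_i)$. If all the $d_i$ are equal, then $\dot\tau_{i,j}=-1/j$ and $\cI_i=\pi^2/6$.

We record some consequences of \eqref{tau}. Write the vector of all $n$ residuals as $Y=T\varepsilon$. Let $\bar\delta<\frac12$ be the maximum of $|\delta_i|$ over $i$ and $\theta\in\Theta$. On the cube $\max_i|\delta_i|\le\bar\delta$, every derivative of $\hat\varepsilon_t(\theta)$ is Gaussian with bounded variance. Its supremum is therefore $\prec1$, by Sobolev's inequality. Using (D2), we get on this cube
\begin{equation}\label{crude}
\|T\|\le CN^{\bar\delta},\qquad \partial^l\cH\prec h^{-|l|}.
\end{equation}

Now fix any $\kappa>0$ and let $|\delta|\le N^{-\kappa}$. The absolute row and column sums of $T-I$ are $\prec|\delta|$. The covariance of $\hat\epsilon_m(\theta)$ is $I+D(\delta)+O_\prec(|\delta|^2/m)$, where $D$ is the smooth symmetric matrix with entries
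\begin{equation}\label{D}
D_{ii}=\sum_{j\ge1}\tau_{i,j}(\theta_i)^2,\qquad
D_{ik}=\tau_{i,i-k}(\theta_i)+\sum_{j\ge1}\tau_{i,i-k+j}(\theta_i)\tau_{k,j}(\theta_k)\quad(k<i).
\end{equation}
Thus $D_{ii}=\cI_i\delta_i^2(1+O(|\delta_i|))$ and $D_{ik}=\delta_i(\dot\tau_{i,i-k}+O(|\delta|))$ for $k<i$. Since $\dot\tau_{i,1}=-1$, it follows that $\|D\|\asymp\delta_1^2+|\delta'|$.

Next we study the mean criterion for independent blocks. Let $M(\Sigma)=EH(y)$, where the $y_m$ are independent with law $\cN(0,\Sigma)$.

\begin{proposition}\label{P2}
Each derivative of $M$ is bounded on $\|\Sigma-I\|\le\frac12$, uniformly in $N$, and $M(I)\prec b^2$. For symmetric $D$ with $\|D\|\le CN^{-\kappa}$,
\begin{equation}\label{gradM}
\nabla M(I+D)=\tfrac14(\lambda I+D)+O_\prec\big(\|D\|(\|D\|+h^2+\nu)\big),
\end{equation}
where
\begin{equation}\label{lambda}
\lambda=(1+o(1))\,h^2-(1+o(1))\,\frac{\Lambda L}{2(p+2)} .
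\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P2}]
$(i)$ \emph{The expansion.} The substitution $x\mapsto\Sigma^{1/2}x$ makes the sample standard normal. The kernel covariance becomes $h^2\Sigma^{-1}$ and the target becomes $\cN(0,\Sigma^{-1})$. So (D2), with $A=1$, bounds the derivatives of $M$.

Let $g=Ef$, which is the density of $\cN(0,I+S)$ with $S=D+h^2I$. Put $\rho=\sqrt g-E\sqrt f$. Since $\Var f\le\nu g$,
\begin{equation}\label{ell}
\ell:=E(\sqrt f-\sqrt g)^2=2\sqrt g\,\rho\le\min(2g,\nu).
\end{equation}
We have $M=M_0+R$, where
\[
M_0=2-\frac{2\det(I+S)^{1/4}}{\det(I+S/2)^{1/2}}=\frac18\|S\|^2+O(\|S\|^3),\qquad
R=2\int\sqrt\phi\,\rho=\int\sqrt{\phi/g}\;\ell .
\]
Suppose that the entries of $D$ are at most $1/\log N$ in absolute value. Then $\phi\asymp g$ on $|x|^2\le A\log N$. For $A$ large, the complement contributes $O(1/N)$ to $R$. Thus $R\prec\nu$, and by (D3) all derivatives of $R$ are $\prec\nu$. By rotation invariance, $\nabla M(I)=\frac14\lambda I$ for some number $\lambda$. Taylor's formula now gives \eqref{gradM}.

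$(ii)$ \emph{The value of $\lambda$.} The number $p\lambda/4$ is the derivative of $M((1+s)I)$ at $s=0$. The contribution of $M_0$ is $(1+o(1))ph^2/4$. By the substitution above, the contribution of $R$ is
\begin{equation}\label{dR}
\frac14\int(p-|x|^2)\sqrt{\phi/g}\;\ell-\int\sqrt\phi\;h\,\partial_h\rho ,
\end{equation}
where now $\Sigma=I$ and $g=\phi_{1+h^2}$.

For $0\le\eta<\frac12$ let $B_\eta=\{|x|^2\le2(1-\eta)L\}$. Integration in polar coordinates gives
\begin{equation}\label{edge}
(4\pi)^{-p/2}\nu\operatorname{vol}(B_0)=\Lambda,\qquad
\int_{B_\eta^c}\Big(1+\frac{|x|^2}L\Big)\min(2g,\nu)\le C(\eta+o(1))\Lambda,
\end{equation}
with $C$ independent of $\eta$. Wherever $g\ge\nu$, Rosenthal's inequality gives
\begin{equation}\label{four}
E(f-g)^4\le C(\nu g)^2 .
\end{equation}
Fix $\eta>0$. Uniformly on $B_\eta$, we have $g\sim\phi$, $\nu/g\to0$ and $\Var f\sim(4\pi)^{-p/2}\nu g$. By \eqref{four} and uniform integrability, $\ell\sim\frac14(4\pi)^{-p/2}\nu$ there. Moreover $\phi/g\le C$ everywhere, and the mean of $|x|^2$ over $B_0$ is $2Lp/(p+2)$. Letting $\eta\downarrow0$ and using \eqref{edge}, we find that the first term of \eqref{dR} is asymptotic to $-p\Lambda L/(8(p+2))$.

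It remains to show that the second term is $O(\Lambda)$. Put $\gamma=h\partial_h\log g$ and
\[
\xi=h\partial_hf-\gamma f=\sum_m(|u_m|^2-p-\gamma)k_m,\qquad f^*=\sum_m(|u_m|^2-p-\gamma)^2k_m .
\]
Then $E\xi=0$, $\xi^2/f\le f^*$ and
\[
2h\partial_h\rho=\gamma\rho-g^{-1/2}E\big[\xi f^{-1/2}(\sqrt g-\sqrt f)\big].
\]
The region $|x|>\log N$ contributes less than any power of $1/N$, because $\gamma$ and $Ef^*/g$ grow only polynomially in $|x|$.

For $|x|\le\log N$ we have $|\gamma|\le C$, $Ef^*\le Cg$ and $E\xi^2+\Var f^*\le C\nu g$. If moreover $g\ge\nu$, then \eqref{four} gives
\[
E(\xi^2/f)\le\frac2gE\xi^2+\|f^*\|_{L^2}\,P(f<g/2)^{1/2}\le C\nu .
\]
So $E(\xi^2/f)\le C\min(g,\nu)$ for all $|x|\le\log N$. By \eqref{ell} and the Cauchy--Schwarz inequality, $|h\partial_h\rho|\le Cg^{-1/2}\min(g,\nu)$ there. The second term of \eqref{dR} is therefore $O(\Lambda)$, and \eqref{lambda} follows.
\end{proof}

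We split the criterion into a deterministic part and a remainder:
\begin{equation}\label{split}
\cH(d+\delta)=M(I)+Q(\delta)+F(\delta),\qquad Q(\delta)=M(I+D(\delta))-M(I).
\end{equation}
Write $v=v(\delta_1)=D_{11}\sim\cI_1\delta_1^2$. Integrating \eqref{gradM} gives $Q=\frac14\lambda\operatorname{tr}D+\frac18(1+o(1))\|D\|^2$. Since $\lambda\to0$, we obtain from \eqref{D}, uniformly for $|\delta|\le N^{-\kappa}$,
\begin{equation}\label{Q0}
Q(\delta)\ge\tfrac14\lambda v+\tfrac18(1-o(1))v^2+c|\delta'|^2,\qquad
Q(\delta_1,0)=\tfrac14\lambda v+\tfrac18(1+o(1))v^2 .
\end{equation}
Also by \eqref{D}, we have $\|\partial_1D\|\le C|\delta|$ and $\langle D,\partial_iD\rangle=2\cJ_i\delta_i+O(|\delta||\delta'|)$ for $i\ge2$. The chain rule then gives
\begin{align}
\partial_1Q&=\tfrac12(1+o(1))\cI_1\lambda\delta_1+O\big((\delta_1^2+|\delta'|)|\delta|\big),\label{Q1}\\
\partial_iQ&=\tfrac12\cJ_i\delta_i+o(|\delta'|)+O_\prec\big(\delta_1^2(\delta_1^2+h^2+\nu)\big),\qquad i\ge2.\label{Qi}
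\end{align}
In particular $\nabla Q(0)=0$, so $\nabla F(0)=\nabla\cH(d)$.

\begin{proposition}\label{P3}
Simultaneously for $|\delta|\le N^{-\kappa}$,
\begin{equation}\label{F0}
F(\delta)\prec N^{-1/2}(b+\delta_1^2+|\delta'|).
\end{equation}
Let $\mathcal B$ be the box centred at $0$ with half-sides $r_1=h$ and $r_2=\dots=r_p=\min(h,b)$. Then, for every multi-index $l$,
\begin{equation}\label{F1}
r^l\sup_{\mathcal B}|\partial^lF|\prec\omega .
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P3}]
$(i)$ \emph{Deleting blocks.} Let $f_m=f-k_m$ and $f_{mm'}=f-k_m-k_{m'}$. Let $H_m$ and $H_{mm'}$ be the values of $H$ with these functions in place of $f$. The function $a_m=\sqrt f-\sqrt{f_m}$ satisfies $0\le a_m\le k_m/\sqrt f$. Since $\int k_m=1/N$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{bessel}
\sum_m\Big(\int a_m|\psi|\Big)^2\le\frac1N\int\psi^2\qquad\text{for all }\psi\in L^2 .
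\end{equation}
Also $\int a_m^2\le1/N$, and
\[
\sum_ma_m^2\le\min(f,\nu)\le2\min(\phi,\nu)+2(\sqrt f-\sqrt\phi)^2 .
\]
The integrand of $H-H_m$ is $2a_m(\sqrt f-\sqrt\phi)-a_m^2$. Hence
\begin{equation}\label{self}
\sum_m\Big(\int\big|(\sqrt f-\sqrt\phi)^2-(\sqrt{f_m}-\sqrt\phi)^2\big|\Big)^2\le\frac CN(H+\Lambda).
\end{equation}

Put $\Delta_{mm}=H-H_m$, and $\Delta_{mm'}=H-H_m-H_{m'}+H_{mm'}$ for $m\ne m'$. We claim that
\begin{equation}\label{sums}
\sum_m|\Delta_{mm}|\le3,\qquad\sum_{m\ne m'}|\Delta_{mm'}|\le12 .
\end{equation}
The first bound follows from $\Delta_{mm}=1/N-2\int\sqrt\phi\,a_m$ and $\sum_ma_m\le\sqrt f$. For the second, rationalizing the differences gives
\[
0\le\sqrt{f_m}+\sqrt{f_{m'}}-\sqrt f-\sqrt{f_{mm'}}\le\frac{2k_mk_{m'}}{\sqrt{ff_mf_{m'}}}
\le\frac{2\sqrt2\,k_mk_{m'}}f\Big(\frac1{\sqrt{f_m}}+\frac1{\sqrt{f_{m'}}}\Big),
\]
where we used $\max(f_m,f_{m'})\ge f/2$. Since $\sum_{m'\ne m}k_{m'}=f_m$, the right side sums to at most $4\sqrt2\sqrt f$. Integration against $2\sqrt\phi$ proves \eqref{sums}.

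$(ii)$ \emph{Fluctuations.} Let $G$ and $G_1,\dots,G_N$ be square integrable functions of $Y=T\varepsilon$, where $G_m$ does not depend on block $m$ of $Y$. For large $N$,
\begin{equation}\label{gap}
\Var G\le2\sum_mE(G-G_m)^2 .
\end{equation}
This is the spectral gap of the Gaussian Gibbs sampler (see Amit \cite{Am}), and we recall the proof. Let $A_m$ consist of the columns of $T^{-1}$ in block $m$, and let $\Pi_m$ be the orthogonal projection on their span. Then
\[
\sum_m\Pi_m\ge\frac{\sum_mA_mA_m^{\top}}{\|T^{-1}\|^2}\ge\frac I{\|T\|^2\|T^{-1}\|^2}\ge\frac I2 .
\]
On the $j$th Wiener chaos of $\varepsilon$, $j\ge1$, conditional expectation given the other blocks of $Y$ acts as $(I-\Pi_m)^{\otimes j}\le(I-\Pi_m)\otimes I^{\otimes(j-1)}$. Subtracting from the identity and summing over $m$ gives \eqref{gap}.

Let $\mu$ be a median of $H=H(Y)$, let $W^2=\sum_m(H-H_m)^2$, and let $q\ge2$. Apply \eqref{gap} to $G=(H-\mu)_\pm^{q/2}$ and $G_m=(H_m-\mu)_\pm^{q/2}$. Since $P(G=0)\ge\frac12$, we have $EG^2\le2\Var G$. Therefore
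\[
E|H-\mu|^q\le C_qE\big[(|H-\mu|+W)^{q-2}W^2\big].
\]
H\"older's inequality gives $\|H-EH\|_{L^q}\le C_q\|W\|_{L^q}$. Insert \eqref{self} and solve the resulting quadratic inequality. We obtain
\begin{equation}\label{conc}
\|H-EH\|_{L^q}\le C_qN^{-1/2}(EH+\Lambda)^{1/2}.
\end{equation}

$(iii)$ \emph{The mean.} Let $\Omega_1$ be the covariance of $Y$, and let $\Omega_0$ be block diagonal with blocks $I+D(\delta)$. Write $E_s$ for expectation under $\cN(0,\Omega_s)$, where $\Omega_s=(1-s)\Omega_0+s\Omega_1$. Then
\[
\frac d{ds}E_sH=\frac12\sum_{t,t'}(\Omega_1-\Omega_0)_{tt'}E_s(H\chi_{tt'}),\qquad
\chi_{tt'}=(\Omega_s^{-1}y)_t(\Omega_s^{-1}y)_{t'}-(\Omega_s^{-1})_{tt'} .
\]
The product of $\chi_{tt'}$ and the Gaussian density is the second derivative of that density in the coordinates $t$ and $t'$. So $\chi_{tt'}$ is orthogonal to every bounded function that does not depend on one of these coordinates. If $t$ and $t'$ lie in blocks $m$ and $m'$, we may therefore replace $H$ by $\Delta_{mm'}$.

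The complement of the cube $[-\log N,\log N]^n$ contributes less than any power of $1/N$. The absolute row sums of $\Omega_s^{-1}-I$ are $\prec N^{-\kappa}$. Hence, on the cube, $|\chi_{tt'}|\le C\log^2N$, and a permutation that moves at most four blocks changes the density by a factor $1+o(1)$. Such permutations carry any block to any other, and any pair of distinct blocks to any other. By \eqref{sums},
\[
E_s|\Delta_{mm}\chi_{tt'}|\prec N^{-1},\qquad E_s|\Delta_{mm'}\chi_{tt'}|\prec N^{-2}\quad(m\ne m').
\]
The absolute entries of $\Omega_1-\Omega_0$ have sum $\prec|\delta|^2$ inside the diagonal blocks and $\prec N|\delta|$ outside them. It follows that $E\cH(\theta)=M(I+D)+O_\prec(1/N)$.

By Proposition \ref{P2}, $M(I+D)\prec b^2+\|D\|^2$. Now \eqref{conc}, \eqref{crude} and (D1) give \eqref{F0}. Taking $\kappa<\alpha$, we get $\sup_{\mathcal B}|F|\prec\omega$. Then \eqref{crude} and (D3) give \eqref{F1}.
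\end{proof}

We turn to the gradient of the criterion at the true value. Put
\begin{equation}\label{VN}
V_N=1+2^{-p/2-2}\Lambda h^{-6},\qquad\sigma^2=\tfrac14h^4V_N .
\end{equation}

\begin{proposition}\label{P4}
The variable $\sqrt N\,\partial_1\cH(d)/\sigma$ converges in law to $\cN(0,\cI_1)$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P4}]
Here $y_m=\epsilon_m$ and $g=\phi_{1+h^2}$. With $w=\sqrt{\phi/f}$,
\[
\partial_1\cH(d)=\frac1N\sum_mZ_ms_m,\qquad
Z_m=\sum_{j=1}^{p(m-1)}\dot\tau_{1,j}\,\varepsilon_{p(m-1)+1-j},\qquad
s_m=-\frac Nh\int w\,u_{m,1}k_m .
\]
The variable $Z_m$ depends only on earlier blocks. The variable $s_m$ depends only on $\epsilon_m$ and on the empirical measure of the blocks. We first prove
\begin{equation}\label{sprop}
\frac1{N\sigma^2}\sum_ms_m^2\overset P\to1,\qquad\max_m|s_m|\prec N^{1/2-c}\sigma,\qquad
\bar s:=\frac1N\sum_ms_m=O_P(N^{-1/2}).
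\end{equation}

$(i)$ \emph{The average.} Integration by parts gives $\bar s=\int x_1\sqrt{\phi f}$. This has mean zero by symmetry. Its variance is at most $1/N$, by \eqref{bessel} and the Efron--Stein inequality.

$(ii)$ \emph{The bias.} Write $w=w_0+w_1$ with $w_0=\sqrt{\phi/g}$, and correspondingly $s_m=s_m^0+s_m^1$. We have
\[
w_0=(1+h^2)^{p/4}\exp\Big(-\frac{h^2|x|^2}{4(1+h^2)}\Big),\qquad
s_m^0=-\partial_1(\phi_{h^2}*w_0)(\epsilon_m)=\tfrac12h^2\epsilon_{m,1}(1+O_\prec(h^2)).
\]
Hence $N^{-1}\sum_m(s_m^0)^2=(1+o_P(1))h^4/4$.

$(iii)$ \emph{The tails.} Since $wk_m\le\sqrt{\phi k_m}$, the region $|u_m|>\log N$ contributes to $s_m$ and $s_m^1$ less than any power of $1/N$. We omit such terms.

Fix $0<\eta<\frac14$. Cut $\mathbb R^p$ into cubes of side $hN^{-c_0}$, and let $A$ be the union of those that meet $B_\eta$. For $c_0>0$ small, the expected number of sample points in each of these cubes is at least $N^{c_0}$. If $\epsilon_m\notin A$, the integral defining $s^1_m$ is over a subset of $B_{2\eta}^c$. The Cauchy--Schwarz inequality gives
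\begin{equation}\label{tailsum}
\frac1N\sum_{\epsilon_m\notin A}(s_m^1)^2\le\frac1{h^2}\int_{B^c_{2\eta}}w_1^2f\le\frac C{h^2}\int_{B_{2\eta}^c}(\sqrt f-\sqrt g)^2 .
\end{equation}
By \eqref{ell} and \eqref{edge}, the right side has mean at most $C(\eta+o(1))\sigma^2$. For these $m$, the bounds $wk_m\le\sqrt{\phi k_m}$ and $\phi\le\nu^{1-2\eta}$ also give $|s_m|\le Ch^{-1}\nu^{-\eta}$.

$(iv)$ \emph{The centre.} Put $U=\partial_1\phi_{h^2}*(f-g)=N^{-1}\sum_m\xi_m$, where $\xi_m$ is $\partial_1\phi_{2h^2}(\cdot-\epsilon_m)$ minus its mean. On $B_{\eta/2}$ we have $\nu/\phi\le N^{-c}$, and Bernstein's inequality gives
\begin{equation}\label{bern}
|f-g|+h|U|+h^2|\nabla U|\prec\sqrt{\nu\phi}.
\end{equation}
For $y\in A$ and $|x-y|\le h\log N$, it follows that
\[
w_1(x)=-\frac{f(x)-g(x)}{2\phi(y)}\big(1+O_\prec(N^{-c})\big).
\]
Hence, for $\epsilon_m\in A$,
\[
s_m^1=\frac{U(\epsilon_m)}{2\phi(\epsilon_m)}+\frac{O_\prec(N^{-c})}h\sqrt{\frac\nu{\phi(\epsilon_m)}} .
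\]
In particular $s_m\prec1/h$ for these $m$. Since $\sqrt N\sigma\ge ch^{-1-p/2}$, a small enough $\eta$ gives the second assertion of \eqref{sprop}.

The number of sample points in each cube of $A$ is $1+O_\prec(N^{-c})$ times its mean, and \eqref{bern} controls the oscillation of $U$ on the cube. We can therefore replace sums by integrals:
\begin{align}
\frac1N\sum_{\epsilon_m\in A}(s_m^1)^2&=\frac14\int_A\frac{U^2}\phi+O_\prec(N^{-c}\nu h^{-2}),\label{sq}\\
\frac1N\sum_{\epsilon_m\in A}\epsilon_{m,1}s_m^1&=\frac12\int_Ax_1U+O_\prec(N^{-c}\sqrt\nu\,h^{-1}).\label{cross}
\end{align}
The integral in \eqref{cross} is centred with variance $\prec1/(Nh^2)$, so \eqref{cross} is $o_P(\sigma)$.

The integral in \eqref{sq} is $\|U\|^2$ in the Hilbert space $L^2(A,dx/\phi)$. Since $\int(\partial_1\phi_{2h^2})^2=2^{-p/2-2}(4\pi)^{-p/2}h^{-p-2}$, we get from \eqref{edge}
\[
E\|U\|^2=N^{-1}E\|\xi_1\|^2\sim(1-\eta)^{p/2}\,2^{-p/2-2}\Lambda h^{-2}.
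\]
On $A$ we have $\phi\ge\nu$, so $\|\xi_1\|^2\le CNh^{-2}$. We also have $|\partial_1\phi_{2h^2}|*\phi\le C\phi/h$ on $A$, so the Cauchy--Schwarz inequality gives $E\langle\xi_1,\psi\rangle^2\le Ch^{-2}\|\psi\|^2$ for every $\psi$. Therefore
\[
\Var\|U\|^2\le\frac{E\|\xi_1\|^4}{N^3}+\frac{2E\langle\xi_1,\xi_2\rangle^2}{N^2}\le\frac C{Nh^2}E\|U\|^2=o\big((E\|U\|^2)^2\big).
\]
Combine $(ii)$ with \eqref{tailsum}, \eqref{sq} and \eqref{cross}, and bound the cross terms from the tails by the Cauchy--Schwarz inequality. Letting $N\to\infty$ and then $\eta\downarrow0$ completes the proof of \eqref{sprop}.

$(v)$ \emph{The limit law.} Let $\hat\sigma^2=N^{-1}\sum_m(s_m-\bar s)^2$ and $z_m=(s_m-\bar s)/\hat\sigma$, and put $S_m=Z_1+\dots+Z_m$. By \eqref{tau}, the Gaussian vector $(Z_m)$ has a covariance matrix of norm $\prec1$, and $EZ_m^2\to\cI_1$. Hence
\[
\max_m|Z_m|\prec1,\qquad\max_m|S_m|\prec\sqrt N,\qquad N^{-1}\sum_mZ_m^2\overset P\to\cI_1 .
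\]
By \eqref{sprop}, $\hat\sigma/\sigma\to1$ in probability and $\bar sS_N=o_P(\sqrt N\sigma)$. So it suffices to find the limit of $N^{-1/2}\sum_mZ_mz_m$.

Let $\mathcal G_m$ be generated by the empirical measure of the blocks and by $\epsilon_1,\dots,\epsilon_m$. Given $\mathcal G_0$, the $z_m$ are drawn without replacement from a population with mean $0$ and variance $1$. The variables $Z_m$ and $S_m$ are $\mathcal G_{m-1}$-measurable. The mean $\mu_m=E(z_m|\mathcal G_{m-1})$ of the remaining values satisfies
\[
E\mu_m^2\le\frac1{N-m+1},\qquad\mu_{m+1}-\mu_m=-\frac{z_m-\mu_m}{N-m}.
\]
With $N_1=N-\lceil\sqrt N\rceil$, summation by parts gives
\[
\sum_mZ_m\mu_m=S_{N_1}\mu_{N_1}+\sum_{m<N_1}S_m\frac{z_m-\mu_m}{N-m}+\sum_{m>N_1}Z_m\mu_m .
\]
Each of the three terms is $O_P(N^{1/4+a})$ for every $a>0$. For the middle one, truncate $S_m$ at $N^{1/2+a}$ and use the orthogonality of martingale differences.

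It remains to treat the martingale $N^{-1/2}\sum_mZ_m(z_m-\mu_m)$. The event $\{\max_mz_m^2\le N^{1-c}\}$ belongs to $\mathcal G_0$ and has probability tending to one. On it, the population fourth moment is at most $N^{1-c}$, so
\[
E\big(|\Var(z_m|\mathcal G_{m-1})-1|\,\big|\,\mathcal G_0\big)\le\Big(\frac{N^{1-c}}{N-m+1}\Big)^{1/2}+\frac1{N-m+1}.
\]
The average of the right side over $m$ is $O(N^{-c/2})$. The sum of the conditional variances of the martingale therefore tends to $\cI_1$ in probability. Its increments have the predictable bounds $2N^{-1/2}|Z_m|\max_j|z_j|$, whose maximum tends to zero in probability. This gives the conditional Lindeberg condition. These two properties imply convergence to $\cN(0,\cI_1)$, by the martingale central limit theorem \cite[Corollary 3.1]{HH}.
\end{proof}

\begin{proposition}\label{P5}
If $\alpha<1/(p+2)$ and $2\le i\le p$, then
\[
\partial_i\cH(d)=\frac1{2N}\sum_m\sum_{j<i}\dot\tau_{i,i-j}\,\epsilon_{m,j}\epsilon_{m,i}+o_P(N^{-1/2}).
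\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P5}]
Define $s_m$ as before, with $u_{m,i}$ in place of $u_{m,1}$. The derivative of $\hat\epsilon_{m,i}$ at $d$ is $\sum_{j<i}\dot\tau_{i,i-j}\epsilon_{m,j}$ plus a linear function of earlier blocks. By the proof of Proposition \ref{P4}, the latter contributes $O_P(\sigma/\sqrt N)$, and here $\sigma\to0$.

Fix $j<i$. Writing $\epsilon_{m,j}=x_j-hu_{m,j}$ and integrating by parts, we get
\begin{align*}
\frac1N\sum_m\epsilon_{m,j}s_m&=\int x_ix_j\sqrt{\phi f}+\int w\sum_mu_{m,i}u_{m,j}k_m\\
&=\frac1{2N}\sum_m\epsilon_{m,i}\epsilon_{m,j}-\frac12\int x_ix_j(\sqrt f-\sqrt\phi)^2+\int w\sum_mu_{m,i}u_{m,j}k_m .
\end{align*}
The middle integral may be restricted to $|x|\le\log N$. It then has mean zero by symmetry, and variance $\prec b^2/N$ by \eqref{self} and the Efron--Stein inequality.

For $|t|\le\frac12$, let $H^{(t)}$ be $H(\epsilon_1,\dots,\epsilon_N)$ computed after setting the entries $(i,j)$ and $(j,i)$ of the kernel covariance to $th^2$. The last integral equals $-\partial_tH^{(t)}$ at $t=0$. The bounds \eqref{ell} and \eqref{conc} hold for these kernels with the same proofs. They give $EH^{(t)}\prec b^2$ and $H^{(t)}-EH^{(t)}\prec\omega$. By (D2) with $A=1$ and by (D3), the $t$-derivative of this difference is also $\prec\omega$. Finally, $EH^{(t)}$ is even in $t$. So the last integral is $\prec\omega$, and $\omega\le N^{-1/2-c}$.
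\end{proof}

The last proposition localizes the global minimizer. Write $\hat v=v(\hat\delta_1)$.

\begin{proposition}\label{P6}
For every sufficiently small $\kappa>0$ we have $|\hat\delta|\prec N^{-2\kappa}$. Moreover, if $|\delta_1|\le N^{-\kappa}$ and $v=v(\delta_1)$, then
\begin{equation}\label{basic}
\tfrac14\lambda\hat v+\tfrac18(1-o(1))\hat v^2+c|\hat\delta'|^2\le\tfrac14\lambda v+\tfrac18(1+o(1))v^2+O_\prec(\omega).
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P6}]
We have $\cH(\hat d)\le\cH(d)\prec b^2$, and $\int|f-\phi|\le2\sqrt H$. Integrating $\cos x_i$ against $f-\phi$ gives
\[
\frac1N\sum_m\cos\hat\epsilon_{m,i}(\hat d)=e^{-1/2}+O_\prec(b).
\]
For fixed $\theta$, this average is a Lipschitz function of $\varepsilon$ with constant $CN^{\bar\delta-1/2}$, by \eqref{crude}. By Gaussian concentration and (D1), it lies within $O_\prec(N^{\bar\delta-1/2})$ of its mean, simultaneously on $\Theta$. For $t\ge2$ we have $\Var\hat\varepsilon_t(\theta)\ge1+\delta_t^2$, so this mean is at most $e^{-(1+\delta_i^2)/2}+1/N$. Hence $\hat\delta_i^2\prec b+N^{\bar\delta-1/2}$, which proves the first assertion.

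For \eqref{basic}, compare $\cH(\hat d)$ with $\cH(d+(\delta_1,0))$, using \eqref{Q0} and \eqref{F0}. The terms of \eqref{F0} that are linear in $v$, $\hat v$ or $|\hat\delta'|$ are absorbed by means of $N^{a-1/2}x\le N^{-a}x^2+N^{3a}\omega$, valid for every $a>0$.
\end{proof}

\section{Asymptotic properties and lower bounds for the MHDE}\label{S3}

The exponents $\alpha_1,\alpha_2$ are defined in \eqref{alphas}, the scales $L,\Lambda$ in \eqref{scales}, and the constants $\cI_i,\cJ_i$ in \eqref{info}.

\begin{theorem}\label{T1}
Suppose that Assumptions \ref{A1}--\ref{A3} hold and that $\alpha<\alpha_1$. Then, in law,
\[
\Big(\frac{N\cI_1}{1+2^{-p/2-2}\Lambda h^{-6}}\Big)^{1/2}(\hat d_1-d_1)\to\cN(0,1).
\]
If $p\ge2$, then also $\sqrt N(\hat d_i-d_i)_{2\le i\le p}\to\cN\big(0,\diag(1/\cJ_2,\dots,1/\cJ_p)\big)$ in law.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{T1}]
Since $\alpha<1/(p+2)$, we have $\nu\le N^{-c}h^2$. Hence $\lambda\sim h^2$, and $b\le h$ for large $N$. Since $\alpha<2/(p+8)<1/4$,
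\[
\omega=N^{-1/2}h^2+N^{-1}h^{-p/2}\le N^{-c}h^4 .
\]
Inequality \eqref{basic} with $v=0$ gives
\[
\hat\delta_1^2\prec\omega/h^2\le N^{-c}h^2,\qquad|\hat\delta'|^2\prec\omega\le h^{p/2}b^2 .
\]
So, with probability tending to one, $\hat\delta\in N^{-c}\mathcal B$ and $\nabla\cH(\hat d)=0$.

Let $i\ge2$. Since $\omega/b=N^{-1/2}$, the bounds \eqref{F1} on second derivatives give $\partial_iF(\hat\delta)=\partial_i\cH(d)+o_P(N^{-1/2})$. The last error term of \eqref{Qi} is $O_\prec(\omega)$ at $\hat\delta$. Thus
\[
0=\tfrac12\cJ_i\hat\delta_i+o(|\hat\delta'|)+\partial_i\cH(d)+o_P(N^{-1/2}).
\]
The products $\epsilon_{m,j}\epsilon_{m,i}$, $j<i$, are orthonormal, and the blocks are independent. Proposition \ref{P5} and the central limit theorem give the second assertion. In particular $\hat\delta'=O_P(N^{-1/2})$.

For the first coordinate, \eqref{Q1} and \eqref{F1} now give
\begin{align*}
\partial_1Q(\hat\delta)&=\tfrac12(1+o_P(1))\cI_1h^2\hat\delta_1+O_P(1/N),\\
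\partial_1F(\hat\delta)&=\partial_1\cH(d)+O_\prec(\omega h^{-2})|\hat\delta_1|+O_\prec(N^{-1/2}h^{-1})|\hat\delta'| .
\end{align*}
Here $\omega h^{-2}\le N^{-c}h^2$ and $1/(Nh)\le Ch^{p/2}\sigma/\sqrt N$. Adding the two equations, we obtain
\[
\hat\delta_1=-(1+o_P(1))\frac2{\cI_1h^2}\Big(\partial_1\cH(d)+o_P(\sigma/\sqrt N)\Big).
\]
Proposition \ref{P4} and \eqref{VN} complete the proof.
\end{proof}

For small bandwidths $\lambda$ is negative. The true value is then a local maximum of $Q$ in the first coordinate, and the estimate moves away from it.

\begin{theorem}\label{T2}
Suppose that Assumptions \ref{A1}--\ref{A3} hold and that $\alpha>\alpha_2$. Then
\[
\Big(\frac{2(p+2)\cI_1}{\Lambda L}\Big)^{1/2}|\hat d_1-d_1|\overset P\to1,
\]
and $\hat d_i-d_i=o_P(\Lambda L)$ for $2\le i\le p$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{T2}]
Since $\alpha>1/(p+2)$, we have $h^2\le N^{-c}\nu$. Hence $\lambda\sim-\Lambda L/(2(p+2))$ and $b\sim\sqrt\nu$. Since $\alpha>2/(3p)$, we have $\omega\le N^{-c}\nu^2$. Choose $\delta_1$ with $v(\delta_1)=|\lambda|$; this is allowed in \eqref{basic} when $\kappa$ is small. Completing the square gives
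\[
\tfrac18(\hat v-|\lambda|)^2+c|\hat\delta'|^2\le o_P(1)\,(\lambda^2+\hat v^2).
\]
Thus $\hat v/|\lambda|\to1$ and $\hat\delta'/|\lambda|\to0$ in probability. It remains to recall that $\hat v=(1+o_P(1))\cI_1\hat\delta_1^2$.
\end{proof}

\begin{theorem}\label{T3}
Suppose that Assumptions \ref{A1}--\ref{A3} hold and that $\alpha_1\le\alpha\le\alpha_2$. Put
\[
(\gamma_1,\gamma_2)=\Big(\alpha,\ \frac14-\frac{p\alpha}8\Big)\ \text{ if }p\le4,\qquad
(\gamma_1,\gamma_2)=\Big(\frac{p-2}{2p+4},\ \frac1{p+2}\Big)\ \text{ if }p\ge5 .
\]
Then, for every $\eta>0$,
\[
P\big(N^{-\gamma_1-\eta}\le|\hat d-d|\le N^{-\gamma_2+\eta}\big)\to1 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{T3}]
Since $\alpha_1>1/(p+4)$, we have $b\sim\sqrt\nu$ and $\omega\sim N^{-1}h^{-p/2}$. The negative part of $\lambda$ is $\prec\nu$. So \eqref{basic} with $v=0$ gives $\hat v^2+|\hat\delta'|^2\prec\omega+\nu^2$. Hence $|\hat\delta|\prec\omega^{1/4}+\sqrt\nu\prec N^{-\gamma_2}$, which is the upper bound.

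For the lower bound, put $\varrho=N^{-\gamma_1}$. Then
\begin{equation}\label{rho}
\varrho\prec h,\qquad(h^2+\nu)\varrho\prec\omega/h .
\end{equation}
For $p\le4$, the second relation amounts to $\alpha\ge2/(p+8)$ and $h^{2-p/2}\le1$. For $p\ge5$, both follow by substituting $\alpha=1/(p+2)$. The two relations imply $(h^2+\nu)\varrho^2\prec\omega$, and hence also $\sqrt\omega\,\varrho\prec\omega/h$.

We work on the event $\{|\hat\delta|\le N^{-\eta}\varrho\}$. There \eqref{basic} gives
\[
|\hat\delta'|^2\prec\omega+\nu\varrho^2\prec\omega\le h^{p/2}b^2 .
\]
So $\hat\delta\in N^{-c}\mathcal B$, apart from an event of vanishing probability. By \eqref{F1}, \eqref{Q1} and \eqref{rho},
\[
\partial_1F(\hat\delta)=\partial_1\cH(d)+O_\prec(N^{-c}\omega/h),\qquad
\partial_1Q(\hat\delta)\prec(h^2+\nu+\sqrt\omega)N^{-\eta}\varrho\prec N^{-\eta}\omega/h .
\]
Since $\partial_1\cH(\hat d)=0$ and $\omega/h\le C\sigma/\sqrt N$, it follows that $\sqrt N|\partial_1\cH(d)|/\sigma\prec N^{-c}$ on this event. By Proposition \ref{P4}, its probability tends to zero.
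\end{proof}

\begin{corollary}\label{C1}
Suppose that Assumptions \ref{A1}--\ref{A3} hold and that $p\ge2$. Then $\sqrt N(\hat d-d)$ is bounded in probability if and only if
\begin{equation}\label{iff}
\liminf_{N\to\infty}\frac{Nh^{p+6}}{(\log N)^{p/2}}>0 .
\end{equation}
When \eqref{iff} holds, the limiting variance of $\sqrt N(\hat d_2-d_2)$ is $1$, which exceeds the information bound $1/\cI_2$. So no such bandwidth makes $\hat d$ efficient.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{C1}]
Let $\alpha<\alpha_1$. By Theorem \ref{T1}, $\sqrt N(\hat d-d)$ is bounded in probability exactly when $\Lambda h^{-6}$ is bounded. This is \eqref{iff}, because $L\asymp\log N$.

Let $\alpha\ge\alpha_1$. Then $\alpha>1/(p+6)$, so \eqref{iff} fails. For $p\ge2$ we have $\gamma_1<\frac12$ in Theorem \ref{T3}, and $N\Lambda L\to\infty$ in Theorem \ref{T2}. Hence $\sqrt N|\hat d-d|\to\infty$ in probability.

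The last assertion follows from Theorem \ref{T1}, since $\cJ_2=1<\cI_2$.
\end{proof}

\section{Illustration}\label{S4}

The values in this section are computed from the theorems; no Monte Carlo experiment is involved.

Take first $p=2$, the period simulated in \cite{ABH}. Root-$N$ consistency holds exactly when $h$ is at least of order $(\log N/N)^{1/8}$. If $\alpha<1/8$, then $\hat d_1$ attains the information bound. The variance of $\hat d_2$ exceeds its bound by the factor $\cI_2\ge1+(d_2-d_1-\frac12)^2$. This factor is greater than $1.30$ for $d=(0.2,0.15)$ and greater than $1.34$ for $d=(0.49,0.4)$.

For the usual density estimation bandwidth $h=N^{-1/6}$, Theorem \ref{T1} gives
\[
\frac{N^{1/3}}{\sqrt{\log N}}\,(\hat d_1-d_1)\to\cN\Big(0,\frac1{24\,\cI_1}\Big).
\]
For $1/3<\alpha<1/2$, Theorem \ref{T2} gives
\[
|\hat d_1-d_1|=(1+o_P(1))\,\frac{\log(Nh^2)}{4h\sqrt{N\cI_1}} .
\]

Table \ref{Tab1} lists the thresholds for other periods. Its last column gives the size $N^{-(p+2)/(2p+8)}$ of the error at $h=N^{-1/(p+4)}$, up to a logarithmic factor.

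\begin{table}[h!]
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
$p$ & $1/(p+6)$ & $\alpha_1$ & $\alpha_2$ & Error at $h=N^{-1/(p+4)}$\\\hline
$1$ & $1/7$ & $2/9$ & $2/3$ & $N^{-3/10}$\\\hline
$2$ & $1/8$ & $1/5$ & $1/3$ & $N^{-1/3}$\\\hline
$3$ & $1/9$ & $2/11$ & $2/9$ & $N^{-5/14}$\\\hline
$4$ & $1/10$ & $1/6$ & $1/6$ & $N^{-3/8}$\\\hline
$12$ & $1/18$ & $1/14$ & $1/14$ & $N^{-7/16}$\\\hline
\end{tabular}
\caption{Bandwidth thresholds and rates of the MHDE.}\label{Tab1}
\end{table}

The first row shows that the parametric rate is lost for the ordinary ARFIMA$(0,d,0)$ model as well. For $p\ge5$, the exponent of the rate jumps at $\alpha=1/(p+2)$, from $(p-2)/(2p+4)$ to $1/(p+2)$. For monthly data it falls from $5/14$ to $1/14$.

\section{Conclusion}

We have studied the residual-based MHDE with Gaussian noise, a Gaussian kernel and zero initial values. For $p\ge2$ and bandwidth exponents in $(0,1/p)$, it reaches the parametric rate exactly under the oversmoothing condition \eqref{iff}, and it is never efficient. Its rate and leading constant are determined for every exponent outside $[\alpha_1,\alpha_2]$.

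The bounds of Theorem \ref{T3} have matching exponents at $\alpha=\alpha_1$ when $p\le4$. We have not determined the exact exponent on the rest of that interval when $p\le3$, nor at the single point $\alpha=1/(p+2)$ when $p\ge5$. Stationary initial conditions and the Cauchy design of \cite{ABH} are not covered.

\begin{thebibliography}{99}
\bibitem{AB} A. Amimour, K. Belaide, Local asymptotic normality for a periodically time varying long memory parameter. \emph{Comm. Statist. Theory Methods} (2020), doi:10.1080/03610926.2020.1784435.
\bibitem{ABH} A. Amimour, K. Belaide, O. Hili, Minimum Hellinger distance estimates for a periodically time-varying long memory parameter. \emph{C. R. Math.} \textbf{360} (2022), 1153--1162. Statement numbers refer to arXiv:2011.10880.
\bibitem{Am} Y. Amit, Convergence properties of the Gibbs sampler for perturbations of Gaussians. \emph{Ann. Statist.} \textbf{24} (1996), 122--140.
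\bibitem{Be} R. Beran, Minimum Hellinger distance estimates for parametric models. \emph{Ann. Statist.} \textbf{5} (1977), 445--463.
\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CCJ} M. D. Cattaneo, R. K. Crump, M. Jansson, Small bandwidth asymptotics for density-weighted average derivatives. \emph{Econometric Theory} \textbf{30} (2014), 176--200.
\bibitem{FlO} P. Flajolet, A. Odlyzko, Singularity analysis of generating functions. \emph{SIAM J. Discrete Math.} \textbf{3} (1990), 216--240.
\bibitem{FO} P. H. Franses, M. Ooms, A periodic long-memory model for quarterly UK inflation. \emph{Int. J. Forecasting} \textbf{13} (1997), 117--126.
\bibitem{HH} P. Hall, C. C. Heyde, \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{Hi} O. Hili, On the estimation of nonlinear time series models. \emph{Stochastics Stochastics Rep.} \textbf{52} (1995), 207--226.
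\bibitem{Ho} J. R. M. Hosking, Fractional differencing. \emph{Biometrika} \textbf{68} (1981), 165--176.
\bibitem{KH} A. Kamagat\'e, O. Hili, Estimation par le minimum de distance de Hellinger d'un processus ARFIMA. \emph{C. R. Math.} \textbf{350} (2012), 721--725.
\bibitem{MH} K. S. Mbeke, O. Hili, Estimation of a stationary multivariate ARFIMA process. \emph{Afrika Statistika} \textbf{13} (2018), 1717--1732.
\bibitem{RCBR} A. Rotnitzky, D. R. Cox, M. Bottai, J. Robins, Likelihood-based inference with singular information matrix. \emph{Bernoulli} \textbf{6} (2000), 243--284.
\bibitem{Sa} J. D. Sargan, Identification and lack of identification. \emph{Econometrica} \textbf{51} (1983), 1605--1633.
\bibitem{TB} R. N. Tamura, D. D. Boos, Minimum Hellinger distance estimation for multivariate location and covariance. \emph{J. Amer. Statist. Assoc.} \textbf{81} (1986), 223--229.
\end{thebibliography}

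\end{document}
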